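# Universal Loss Weights for Multi-Objective Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective meta learning chooses the loss weights of a multi-task model through a bi-level problem whose upper level is the vector of validation losses. Its theory shows that Pareto points can be approached, but not that any of them is as good as training each task alone. We prove that one choice of weights serves all preferences. There are weights $\alpha$ such that, for **every** weight vector $\beta$, the model trained with $\alpha$ has a $\beta$-weighted test loss no larger, to leading order, than the model trained with $\beta$ itself. Thus no task suffers negative transfer, and no group of tasks can all gain by training separately. The theorem covers analytic neural networks that can represent all the tasks, with no convexity in the parameters and no lower-level singleton condition. For linear models we prove a finite-sample version that allows the tasks to conflict. Computing fixed weights with this property is PPAD-complete. Randomized weights can nevertheless be learned in polynomially many rounds from a vanishing fraction of the data.

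## 1 Introduction

A multi-task network is usually trained on a weighted sum of task losses, and the weights strongly affect how each task generalizes. Many rules for choosing them have been proposed (Kendall et al., 2018; Sener & Koltun, 2018). Still, some task often ends up worse than under Single-Task Learning (STL). This is called negative transfer.

The Multi-Objective Meta Learning (MOML) framework of Ye et al. (2021) treats the weights as meta parameters. Its Lower-Level (LL) subproblem minimizes the weighted training loss, and its Upper-Level (UL) subproblem minimizes the vector of validation losses. Under convexity and a unique LL solution, Ye et al. prove that the Pareto sets of the unrolled problems converge. In their experiments MOML beats equal weights on average. On each of their two multi-task datasets, however, there is a task on which every tested weighting loses to STL.

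This raises a question that convergence theory does not address. Does the Pareto front of the bi-level problem contain a point that is as good as STL for all tasks at once, and can that point be found? We answer both parts, for a stronger benchmark that includes STL, equal weights and every grouping of the tasks.

Our contributions are as follows.

- We prove that universal loss weights exist for analytic networks, including non-identifiable ones. They are characterized by a task-by-task symmetry between training and test losses (Theorem 1).
- We give an algorithm that learns randomized universal weights from loss values, without hypergradients (Theorem 2).
- We extend the existence result to misspecified networks (Theorem 3) and, at every sample size, to conflicting linear tasks (Theorem 4).
- We show that finding fixed weights without negative transfer is PPAD-complete, even for well-conditioned least squares (Theorem 5).

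## 2 Related Work

### 2.1 Multi-Objective Bi-Level Optimization

Later work on the MOML problem gives non-asymptotic rates (Fernando et al., 2023), first-order methods (Ye et al., 2024), and methods for merely convex lower levels (Zhang et al., 2026). These results guarantee forms of stationarity. They do not compare the test losses of the output with those of STL.

### 2.2 Negative Transfer

Wu et al. (2020), Chen et al. (2022), Yang et al. (2025) and Liu et al. (2026) study when auxiliary tasks help a designated target. Liu et al. derive optimal weights for that target in linear regression. Such weights depend on the target, whereas ours serve all tasks together. Yue et al. (2021) formulate the goal that no task should lose to STL, and pursue it by adding private encoders. The impossibility theorem of Hanneke and Kpotufe (2022) concerns minimax rates. Our asymptotic results fix the distribution and the number of tasks.

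Some regular cases are classical. If the losses are correct log-likelihoods of independent data, the joint likelihood is efficient. More generally, matrix weights on the estimating equations are efficient (Hansen, 1982), but they are not loss weights. We know of no earlier general result giving one scalar weighting that meets the benchmark of every preference.

### 2.3 Equilibria and Singular Models

Stable coalitions in federated learning are studied by Donahue and Kleinberg (2021) for mean estimation and regression. Chaudhury et al. (2022) use a fixed-point argument for a notion of stability that discounts a coalition by its size.

Our proofs borrow several ideas. Fixed points in the space of scalarization weights go back to Negishi (1960), and Lemma 1 is a form of the Gale–Nikaido–Debreu lemma (Debreu, 1956). The symmetry between training and test errors for a single loss is due to Akaike (1974). Watanabe (2009) extended it to singular models by resolving singularities, and Lemma 2 follows his method. Related conic limits appear in Dacunha-Castelle and Gassiat (1997) and Rynkiewicz (2013). Our algorithm uses regret matching (Hart & Mas-Colell, 2000). Our hardness proof adapts the encoding of games by Leontief economies (Codenotti et al., 2006).

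## 3 The Framework

### 3.1 Notations and Terminologies

There are $m$ tasks. Let $\Delta\subset\mathbb R^m$ be the probability simplex, $\Delta^\circ$ its set of strictly positive vectors, and $e_i$ its vertices. Inequalities between vectors are coordinatewise. For $\gamma\in\Delta$ and $0<\delta\le1/2$, put
$$\gamma^\delta=(1-\delta)\gamma+(\delta/m)\mathbf 1,\qquad \Delta_\delta=\{\gamma^\delta:\gamma\in\Delta\}.$$
For a vector $L$ of losses we write $L_\beta=\langle\beta,L\rangle$.

### 3.2 Formulation

We observe $n$ independent copies of $Z=(X,Y)$, with empirical mean $\hat{\mathbb E}$. A network with parameters $\omega\in\Omega=[-B,B]^p$ gives a vector prediction $h_i(X;\omega)$ for task $i$. The test and training losses are
$$L_i(\omega)=\mathbb E\,\ell_i(Y,h_i(X;\omega)),\qquad \hat L_i(\omega)=\hat{\mathbb E}\,\ell_i(Y,h_i(X;\omega)).$$
Tasks may read the same or different parts of $Z$. Separate datasets with fixed size ratios are covered by bundling several examples into one $Z$.

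Fix any jointly measurable choice of LL solutions
$$\hat\omega_n(\alpha)\in\arg\min_{\omega\in\Omega}\hat L_\alpha(\omega),\qquad\alpha\in\Delta,$$
and define the vectors
$$\varphi_n(\alpha)=\mathbb E\,L(\hat\omega_n(\alpha)),\qquad \tau_n(\alpha)=\mathbb E\,\hat L(\hat\omega_n(\alpha)).$$
Minimizing $\varphi_n$ is the multi-task instance of MOML, with validation losses replaced by their expectations. STL for task $i$ means training the same architecture with $\alpha=e_i$.

**Definition 1.** Weights $\alpha$ are *universal* if
$$\langle\beta,\varphi_n(\alpha)\rangle\le\langle\beta,\varphi_n(\beta)\rangle\qquad\text{for all }\beta\in\Delta.\tag{1}$$

Taking $\beta=e_i$ excludes negative transfer. Taking $\beta=\mathbf 1/m$ shows that the average test loss is no worse than with equal weights. If a group of tasks trains its own network with any weights $\beta$, then (1) says that some member does not gain. In particular, $\alpha$ is weakly Pareto optimal for the UL subproblem. Our theorems establish (1) up to stated errors.

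## 4 Universal Weights

### 4.1 The Balance Condition

Let $L_i^\circ=\min_\Omega L_i$. Define the *imbalance* of $\alpha$ by
$$z_n(\alpha)=n\big(\varphi_n(\alpha)+\tau_n(\alpha)-2L^\circ\big).$$
Its $i$th entry vanishes when the test loss of task $i$ is as far above $L_i^\circ$ as its training loss is below. Optimality in the LL subproblem gives $\langle\beta,\tau_n(\beta)\rangle\le\langle\beta,\tau_n(\alpha)\rangle$. Hence
$$n\langle\beta,\varphi_n(\alpha)-\varphi_n(\beta)\rangle\le\langle\beta,z_n(\alpha)\rangle-\langle\beta,z_n(\beta)\rangle.\tag{2}$$

The train–test symmetry says that $\langle\beta,z_n(\beta)\rangle\to0$, and we use it twice. First, it removes the last term of (2). Second, it is Walras' law for a market with prices $\beta$ and excess demand $z_n$. Equilibrium prices of that market make every entry of $z_n(\alpha)$ nearly nonpositive, which bounds (2) for all $\beta$ at once.

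### 4.2 Existence

**Assumption 1.** The supports $\mathcal X$ and $\mathcal Y$ of $X$ and $Y$ are compact subsets of Euclidean spaces. Each $h_i$ is real analytic near $\mathcal X\times\Omega$. Each $\ell_i(y,u)$ and its $u$-derivatives up to order three are jointly continuous, and $\nabla_u^2\ell_i\succ0$.

This covers networks of any depth with tanh, softplus, GELU or softmax attention layers. It covers the squared loss, and cross-entropy with logits taken relative to a reference class.

**Assumption 2.** For some $\omega^\circ\in\Omega$, the stacked vector $s$ with blocks $s_i=\nabla_u\ell_i(Y,h_i(X;\omega^\circ))$ satisfies $\mathbb E[s\mid X]=0$ and $\mathbb E[ss^\top\mid X]\succ0$ almost surely.

In words, the network can represent all the Bayes predictors at once, and the label noise is nondegenerate. The noise may depend on the input and be correlated across tasks. The point $\omega^\circ$ need not be unique or interior, and the Hessians in $\omega$ may be singular.

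**Proposition 1.** *Under Assumptions 1 and 2, for every $\beta\in\Delta$ and every $i$ with $\beta_i>0$, the finite limits*
$$R_i(\beta)=\lim_n n\big(\varphi_{n,i}(\beta)-L_i^\circ\big),\qquad g_i(\beta)=\lim_n n\big(L_i^\circ-\tau_{n,i}(\beta)\big)$$
*exist, and*
$$V(\beta):=\sum_{i:\beta_i>0}\beta_iR_i(\beta)=\sum_{i:\beta_i>0}\beta_ig_i(\beta).\tag{3}$$
*On $\Delta^\circ$, the maps $R$ and $g$ are continuous and the convergence is uniform on compact sets.*

Thus excess test losses are measured on the scale $1/n$. Let $M=\max_iV(e_i)$ be the largest STL constant, and let $z=R-g$ be the limit of $z_n$ on $\Delta^\circ$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every $\varepsilon\in(0,1]$ there is $\alpha\in\Delta$, independent of $n$ and with all $\alpha_i\ge\varepsilon/(2m)$, such that*
$$\lim_n n\langle\beta,\varphi_n(\alpha)-\varphi_n(\beta)\rangle\le\varepsilon M\qquad\text{for all }\beta\in\Delta.\tag{4}$$

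*(b) There is a deterministic sequence $\alpha_n\in\Delta^\circ$ such that, for every $\beta\in\Delta$,*
$$\langle\beta,\varphi_n(\alpha_n)\rangle\le\langle\beta,\varphi_n(\beta)\rangle+o(1/n).$$

*(c) A vector $\alpha\in\Delta^\circ$ satisfies (4) with $\varepsilon=0$ if and only if $z(\alpha)=0$.*

Both sides of these comparisons are actual expected test losses, and no constant factor is lost.

### 4.3 Optimization Algorithm

The imbalance can be estimated from training and validation losses on small episodes. Algorithm 1 shifts weight toward tasks whose imbalance has been large.

**Algorithm 1** (learning universal weights)

**Input:** $n$ samples and $\varepsilon\in(0,1]$. Set $\delta=\varepsilon/4$, $T=\lceil256m^2/\varepsilon^4\rceil$, $b=\lfloor n^{1/5}\rfloor$ and $S_0=0\in\mathbb R^m$.

1. On $b^4$ samples, compute the minimum training loss $\hat L_i^\circ$ of each task.
2. For $t=1,\dots,T$:
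   - Let $\gamma_t\in\Delta$ be proportional to the positive part $(S_{t-1})_+$, or uniform if that is zero. Set $\alpha_t=\gamma_t^\delta$.
   - Form $b^3$ episodes from unused data, each with $b$ training and $b$ validation samples. Solve the LL subproblem with weights $\alpha_t$ in each episode.
   - Let $\bar L_t$ be the episode average of the training loss vector plus the validation loss vector.
   - Set $\hat z_t=b(\bar L_t-2\hat L^\circ)$ and $S_t=S_{t-1}+\hat z_t-\langle\gamma_t,\hat z_t\rangle\mathbf 1$.
3. Draw $t$ uniformly from $\{1,\dots,T\}$. Return the network $\tilde\omega_n$ trained with $\alpha_t$ on all remaining samples.

### 4.4 Convergence Analysis

**Theorem 2.** *Under Assumptions 1 and 2, the output of Algorithm 1 satisfies*
$$\limsup_n n\big(\mathbb E L_\beta(\tilde\omega_n)-\langle\beta,\varphi_n(\beta)\rangle\big)\le\varepsilon M\qquad\text{for all }\beta\in\Delta.$$

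The expectation includes the final draw of $t$. The algorithm returns one shared network and needs no knowledge of the distribution or of $M$. It spends $(2T+1)b^4=o(n)$ samples on choosing the weights.

## 5 Further Use Cases

### 5.1 Misspecified Networks

A common minimizer of the test losses is necessary in Theorem 1. Without one, $\sum_i(L_i-L_i^\circ)$ is bounded away from zero on $\Omega$, while STL approaches each $L_i^\circ$. For randomized weights, a common minimizer satisfying the usual Bernstein condition is sufficient.

**Theorem 3.** *Drop Assumptions 1 and 2. Suppose that $Z$ has compact support $\mathcal Z$ and that, for some $\omega^\circ\in\Omega$, the functions*
$$f_i(Z;\omega)=\ell_i(Y,h_i(X;\omega))-\ell_i(Y,h_i(X;\omega^\circ))$$
*are analytic near $\mathcal Z\times\Omega$ and satisfy $\mathbb Ef_i^2\le C\,\mathbb Ef_i$ on $\Omega$ for a constant $C>0$. Then there are random weights $\alpha_n$, independent of the data and taking at most $m+1$ values, such that for every $\beta\in\Delta$,*
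$$\mathbb E\langle\beta,\varphi_n(\alpha_n)\rangle\le\langle\beta,\varphi_n(\beta)\rangle+o(1/n).$$

### 5.2 Conflicting Linear Tasks

Let task $i$ have a fixed design matrix $X_i$ and labels $y_i=\theta_i+\xi_i$. The means $\theta_i$ are arbitrary. The noise has mean zero, finite second moments and arbitrary dependence. For $\omega\in\mathbb R^p$, let
$$\hat L_i(\omega)=\|X_i\omega-y_i\|^2,\qquad L_i(\omega)=\mathbb E\hat L_i(\omega),$$
and let $\varphi(\alpha)$ be the expected test loss vector of the minimum-norm LL solution. Task-specific parameters correspond to zero columns in the other designs.

**Theorem 4.** *For every reference model $\omega^\circ\in\mathbb R^p$ and every $\varepsilon>0$, there is $\alpha\in\Delta^\circ$ such that*
$$\langle\beta,\varphi(\alpha)-\varphi(\beta)\rangle\le L_\beta(\omega^\circ)-\min_\omega L_\beta(\omega)+\varepsilon\qquad\text{for all }\beta\in\Delta.\tag{5}$$
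*If every $X_i$ has full column rank, some $\alpha\in\Delta$ satisfies (5) with $\varepsilon=0$.*

When $\omega^\circ$ is a common minimizer, (5) gives universality at every sample size. Otherwise, the only extra term is the regret that $\omega^\circ$ would have with unlimited data. This term cannot be dropped, as the noiseless case shows.

Two examples, both with $\theta=0$ and independent noise, show the scope of the result.

- *Equal weights can fail by any factor.* Take $X_1=X_2=1$ and noise variances $\rho^2$ and $1$. Task 1 has excess loss $\rho^2$ alone and $(1+\rho^2)/4$ under equal weights.
- *The benchmark cannot be replaced by weights tuned for each target.* Take $X_1=\mathrm{diag}(1,\rho)$ and $X_2=\mathrm{diag}(\rho,1)$ with $0<\rho\le1$. Give task $i$ unit-variance noise in coordinate $i$ only. Each task reaches excess loss $\rho^2$ by training on the other task alone. Under any common weights, the task with the larger weight has excess loss at least $(1+\rho^2)^{-2}\ge1/4$.

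### 5.3 The Complexity of Fixed Weights

**Theorem 5.** *Consider linear tasks with $\theta=0$, rational designs, and noise uniform on a given list of rational vectors with mean zero. Given a rational $\varepsilon>0$, finding $\alpha\in\Delta^\circ$ with*
$$\varphi_i(\alpha)\le\varphi_i(e_i)+\varepsilon\qquad\text{for all }i\tag{6}$$
*is PPAD-complete. Finding weights that satisfy (5) with $\omega^\circ=0$ is polynomial-time equivalent to it. Hardness holds with bounded data, inverse-polynomial $\varepsilon$, and diagonal designs satisfying $I\preceq X_i^\top X_i\preceq2I$.*

This limits methods based on descent. Finding an approximate stationary point of an efficiently computable smooth function on a polytope is in PLS (Daskalakis & Papadimitriou, 2011). A stationary point of the sum of the UL objectives is Pareto stationary. So unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, no such choice of UL objectives makes approximate Pareto stationarity imply (6).

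## 6 Conclusions

When the tasks are compatible, loss weights alone can remove negative transfer, and the same weights meet the benchmark of every preference. They arise from an equilibrium between training and test errors. Fixed equilibrium weights are hard to compute, while randomized ones can be learned.

The results have limits. The network theorems are asymptotic for a fixed architecture, assume global LL solutions, and exclude ReLU activations. The hard instances use noise that is correlated across tasks. Finite-sample bounds for networks, and the complexity for independent tasks, are left open.

# Appendix

## A Results Used from the Literature

**(F1) Hironaka's theorem** (Bierstone & Milman, 1988, Section 4). Let $K\not\equiv0$ be real analytic on a compact connected analytic manifold $N$. There are a compact analytic manifold $W$ of the same dimension and an analytic surjection $\pi:W\to N$ with the following property. Each point of $W$ has centered coordinates $u$ in which $K\circ\pi=u^\kappa\chi(u)$, where $u^\kappa$ is a monomial and $\chi$ is analytic and nowhere zero.

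**(F2)** (van der Vaart & Wellner, 1996, Theorems 2.5.2 and 2.14.1). Suppose a uniformly bounded class of measurable functions has sup-norm covering numbers polynomial in the inverse radius. Then $\sqrt n(\hat{\mathbb E}-\mathbb E)$ is asymptotically equicontinuous on the class. It converges in law, in the uniform norm, to a continuous centered Gaussian process with the same covariance. Every moment of its supremum norm is bounded in $n$.

**(F3)** (Kim & Pollard, 1990, Lemma 2.6). Let a Gaussian process on a $\sigma$-compact metric space have continuous paths, and let its increments between distinct points have positive variance. Then almost surely it has at most one maximizer.

**(F4)** (Etessami & Yannakakis, 2010, Section 2). Consider polynomial-time computable maps $H:\Delta\to\Delta$ with Lipschitz constants of polynomial bit size. Given $\zeta>0$, finding $\gamma$ with $\|H(\gamma)-\gamma\|\le\zeta$ is in PPAD.

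**(F5)** (Chen, Deng & Teng, 2009, with the standard symmetrization). For some constant $c>0$, the following problem is PPAD-hard: given a rational $A\in[1,2]^{m\times m}$, find $x\in\Delta$ with $\max_i(Ax)_i-x^\top Ax\le m^{-c}$.

## B Proofs of the Results in Section 4

We first prove two lemmas.

**Lemma 1.** *Let $0<\delta\le1/2$. Let $z:\Delta_\delta\to\mathbb R^m$ be continuous, with $z\ge-M\mathbf 1$ and $\langle\alpha,z(\alpha)\rangle\le0$ for all $\alpha$. Then for every $\gamma\in\Delta$,*
$$\langle\gamma,z(\gamma^\delta)\rangle\le2\delta M,\qquad \big\|z(\gamma^\delta)-\langle\gamma,z(\gamma^\delta)\rangle\mathbf 1\big\|\le2Mm/\delta.\tag{7}$$
*Moreover, some $\alpha\in\Delta_\delta$ satisfies $z(\alpha)\le2\delta M\mathbf 1$.*

*Proof.* The vector $y=z(\gamma^\delta)+M\mathbf 1$ is nonnegative, and $\langle\gamma^\delta,y\rangle\le M$. Hence $\langle\gamma,y\rangle\le M/(1-\delta)\le(1+2\delta)M$ and $\|y\|_1\le Mm/\delta$. This gives the first bound. The norm in (7) equals $\|y-\langle\gamma,y\rangle\mathbf 1\|$, which is at most $Mm/\delta+2M\sqrt m\le2Mm/\delta$.

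By Brouwer's theorem, the map
$$H(\gamma)=\mathrm{Proj}_\Delta\big(\gamma+z(\gamma^\delta)\big)$$
has a fixed point $\gamma$. The projection inequality gives $\langle z(\gamma^\delta),e_i-\gamma\rangle\le0$ for all $i$. By (7), $\alpha=\gamma^\delta$ has the required property. ∎

**Lemma 2.** *Let $Z$ have compact support $\mathcal Z$, and let $\psi$ be a vector function analytic near $\mathcal Z\times\Omega$. Let $K_1,\dots,K_l$ be analytic near $\Omega$ and nonnegative on $\Omega$. Suppose that $K=\sum_iK_i\not\equiv0$ and $\mathbb E|\psi(Z;\omega)|^2\le CK(\omega)$ on $\Omega$.*

*Then there are a finite disjoint union $U$ of closed cubes, a continuous surjection $\omega:U\to\Omega$, continuous functions $r,q_i\ge0$, and a map $a$ from $U$ to continuous functions on $\mathcal Z$, such that*
$$\psi(\cdot\,;\omega(u))=r(u)a(u),\qquad K_i(\omega(u))=r(u)^2q_i(u),\qquad\textstyle\sum_iq_i=1.$$
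*The map $a$ is Lipschitz in the sup norm on each cube, and the following scaling property holds.*

*(S) For every $\eta>0$ there is $\rho>0$ such that, whenever $r(u)\le\rho$ and $0\le\rho'\le\rho$, some $u'$ in the same cube satisfies $|u'-u|\le\eta$ and $r(u')=\rho'$.*

*Proof.* Parametrize $\Omega$ by the torus through $\omega_j=B\sin\vartheta_j$, and apply (F1) to $K$. Since $K\ge0$, in each chart $K=u^{2k}\chi(u)$ with $\chi>0$.

By compactness of $\mathcal Z$ and the Cauchy estimates, $\psi=\sum_\nu c_\nu u^\nu$ near $u=0$, with absolute convergence in the sup norm on $\mathcal Z$. For each $j$, the $L^2$ norm of $\psi$ is $O(|u_j|^{k_j})$. Therefore every $c_\nu$ with $\nu_j<k_j$ vanishes in $L^2$. Being continuous, it vanishes on the support $\mathcal Z$. Thus $\psi=u^k\tilde a(u)$ with $\tilde a$ analytic. The same argument and $0\le K_i\le K$ give $K_i=u^{2k}\tilde q_i(u)$ with $\tilde q_i$ analytic.

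Cover $W$ by finitely many small closed coordinate cubes, and cut each into its orthants. On each piece set
$$r=|u^k|\sqrt\chi,\qquad a=\pm\tilde a/\sqrt\chi,\qquad q_i=\tilde q_i/\chi,$$
where the sign is that of $u^k$ in the interior of the piece. The identities follow, and $r>0$ in the interior of each piece.

If (S) failed, there would be counterexamples $(u_n,\rho_n')$ in one cube with $u_n\to u$, $r(u)=0$ and $\rho'_n\to0$. On the segment from $u$ to the center of that cube, $r$ is continuous and vanishes only at $u$. For large $n$, the first point of the segment with $r=\rho_n'$ exists, and these points tend to $u$. This is a contradiction. ∎

### B.1 Proof of Proposition 1

Any subset of the tasks satisfies Assumptions 1 and 2, so it suffices to treat positive weights. We take any sequence $\alpha_n\to\alpha\in\Delta^\circ$ and show that the limits along it exist and depend only on $\alpha$. This is continuous convergence, which implies both continuity of the limits and uniform convergence on compact sets. Constants $c,C>0$ may depend on a lower bound for the weights.

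**Step 1: the limiting cone.** Convexity of $\ell_i$ and $\mathbb E[s\mid X]=0$ give $L(\omega^\circ)=L^\circ$. Put $\psi=h(\cdot\,;\omega)-h(\cdot\,;\omega^\circ)$, and let $D$ be the set of these functions on $\mathcal X$. If $D=\{0\}$, all the limits are zero.

Otherwise apply Lemma 2 with $Z=X$, $l=1$ and $K=\mathbb E|\psi|^2$. The set $\mathcal A=a(U)$ is compact in the sup norm and has polynomial covering numbers. We have $\mathbb E|a(u)(X)|^2=1$ where $r>0$, and hence everywhere by continuity. For $v=ta$ with $t\ge0$ and $a\in\mathcal A$, write $\|v\|=t$. Define the closed cone
$$\mathcal C=\{ta(u):t\ge0,\ r(u)=0\}.$$
It has two properties, with convergence in the sup norm.

(i) Every bounded sequence $v_n\in\sqrt nD$ has a subsequence converging to a point of $\mathcal C$. Indeed, $v_n=\sqrt n\,r(u_n)a(u_n)$. Along a subsequence both $u_n$ and $\sqrt n\,r(u_n)$ converge, and then $r(u_n)\to0$.

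(ii) Every $ta(u)\in\mathcal C$ is a limit of points $v_n\in\sqrt nD$. This follows from (S) with $\rho'=t/\sqrt n$.

**Step 2: expansions and moments.** Let $J_i=\nabla_u^2\ell_i(Y,h_i(X;\omega^\circ))$, and define
$$G_{n,i}(v)=-\sqrt n\,\hat{\mathbb E}\langle s_i,v_i(X)\rangle,\qquad Q_i(v)=\tfrac12\mathbb E\big[v_i(X)^\top J_iv_i(X)\big].$$
Let $\Xi_n$ be the supremum of $\sqrt n\,|(\hat{\mathbb E}-\mathbb E)f|$ over the functions $\langle s_i,a_i\rangle$, $a_i^\top J_ia_i$ and $|a|^2$, for $a\in\mathcal A$ and $i\le m$. By (F2), all moments of $\Xi_n$ are bounded. Also, $G_n$ converges in law in $C(\mathcal A)^m$ to a centered Gaussian process $G$, which we extend homogeneously to $\mathbb R_+\mathcal A$.

For $v=\sqrt n\,\psi(\cdot\,;\omega)$, Taylor's theorem gives
$$\begin{aligned}
\big|n(\hat L_i(\omega^\circ)-\hat L_i(\omega))-G_{n,i}(v)+Q_i(v)\big|&\le E_n(v),\\
\big|n(L_i(\omega)-L_i^\circ)-Q_i(v)\big|&\le E_n(v),
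\end{aligned}\tag{8}$$
where $E_n(v)=Cn^{-1/2}(\Xi_n\|v\|^2+\|v\|^3)$.

Let $\hat v_n$ correspond to $\hat\omega_n(\alpha_n)$, and let $t=\|\hat v_n\|$. Since $r$ is bounded, $t\le C\sqrt n$. The losses are strongly convex on bounded sets of predictions, so
$$0\le n\big(\hat L_{\alpha_n}(\omega^\circ)-\hat L_{\alpha_n}(\hat\omega_n(\alpha_n))\big)\le t\,\Xi_n-ct^2(1-\Xi_n/\sqrt n)\le Ct\,\Xi_n-ct^2.$$
Hence $\|\hat v_n\|\le C\Xi_n$. It follows that $\mathbb EE_n(\hat v_n)\to0$, and that $G_{n,i}(\hat v_n)$ and $Q_i(\hat v_n)$ are uniformly integrable.

**Step 3: convergence of the solution.** Put $\Phi_n=\langle\alpha_n,G_n-Q\rangle$ and $\Phi=\langle\alpha,G-Q\rangle$. By (8),
$$\hat v_n\in\sqrt nD,\qquad \Phi_n(\hat v_n)\ge\Phi_n(w)-E_n(\hat v_n)-E_n(w)\quad\text{for all }w\in\sqrt nD.\tag{9}$$
The triples $(G_n,\Xi_n,\hat v_n)$ are tight, because bounded subsets of $\mathbb R_+\mathcal A$ are relatively compact. Take any subsequence converging in law to some $(G,\Xi,v)$, and use Skorokhod's representation to make the convergence almost sure. Condition (9) is a closed condition on the triple, so it still holds. By (i), $v\in\mathcal C$. By (ii) and (9), $v$ maximizes $\Phi$ on $\mathcal C$.

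For distinct $w,w'\in\mathcal C$,
$$\mathrm{Var}\big(\Phi(w)-\Phi(w')\big)=\mathbb E\Big(\sum_i\alpha_i\langle s_i,(w_i-w_i')(X)\rangle\Big)^2>0.$$
Here we used Assumption 2 and the fact that $(w-w')(X)\ne0$ with positive probability. By (F3), the maximizer is almost surely unique. Call it $v_\alpha$. All subsequential limits of $(G_n,\hat v_n)$ therefore have the law of $(G,v_\alpha)$.

Since $\mathbb E\hat L(\omega^\circ)=L^\circ$, the expansions (8) and uniform integrability give the limits
$$R_i(\alpha)=\mathbb EQ_i(v_\alpha),\qquad g_i(\alpha)=\mathbb E\big[G_i(v_\alpha)-Q_i(v_\alpha)\big].$$

**Step 4: the symmetry.** Since $\mathcal C$ is a cone, the function
$$t\mapsto t\langle\alpha,G(v_\alpha)\rangle-t^2\langle\alpha,Q(v_\alpha)\rangle$$
is maximized over $t\ge0$ at $t=1$. Thus $\langle\alpha,G(v_\alpha)\rangle=2\langle\alpha,Q(v_\alpha)\rangle$. Taking expectations proves (3). ∎

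### B.2 Proof of Theorem 1

Let $\alpha\in\Delta^\circ$ and $\beta\in\Delta$. Passing to the limit in the LL optimality inequality gives $\langle\beta,g(\alpha)\rangle\le V(\beta)$. Consequently,
$$\langle\beta,R(\alpha)\rangle-V(\beta)\le\langle\beta,z(\alpha)\rangle.\tag{10}$$
The left side is the limit in (4).

(a) Since $R_i\ge0$ and $g_i(\alpha)\le V(e_i)$, we have $z\ge-M\mathbf 1$. By Proposition 1, $z$ is continuous and $\langle\alpha,z(\alpha)\rangle=0$. Lemma 1 with $\delta=\varepsilon/2$ gives $\alpha\in\Delta_\delta$ with $z(\alpha)\le\varepsilon M\mathbf 1$. Now apply (10).

(b) By Lemma 1, choose $\alpha^{(k)}\in\Delta^\circ$ with $z(\alpha^{(k)})\le\mathbf 1/k$. Choose increasing $n_k$ such that $z_n(\alpha^{(k)})\le(2/k)\mathbf 1$ for $n\ge n_k$. Set $\alpha_n=\alpha^{(k)}$ for $n_k\le n<n_{k+1}$. By (3), $\langle\beta,z_n(\beta)\rangle\to0$, so (2) proves the claim.

(c) Sufficiency follows from (10). Conversely, suppose that (4) holds with $\varepsilon=0$, and put $\beta=\alpha+t(e_i-\alpha)$ with $0<t<1$. Then
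$$V(\alpha)+t\langle e_i-\alpha,R(\alpha)\rangle\le V(\beta)=\langle\beta,g(\beta)\rangle\le V(\alpha)+t\langle e_i-\alpha,g(\beta)\rangle.$$
Cancel $V(\alpha)$, divide by $t$ and let $t\to0$. This gives $z_i(\alpha)\le\langle\alpha,z(\alpha)\rangle=0$ for each $i$. Since $\alpha$ is strictly positive, $z(\alpha)=0$. ∎

### B.3 Proof of Theorem 2

The numbers $T$ and $\delta$ stay fixed as $n\to\infty$.

On the first block of $b^4$ samples, $\hat L_i(\omega^\circ)-L_i^\circ=O_P(b^{-2})$. The nonnegative gap $\hat L_i(\omega^\circ)-\hat L_i^\circ$ has mean $O(b^{-4})$ by Proposition 1. Hence $b(\hat L^\circ-L^\circ)=o_P(1)$.

Given the earlier rounds, $\bar L_t$ is an average of $b^3$ independent bounded vectors with mean $\varphi_b(\alpha_t)+\tau_b(\alpha_t)$. Its error, multiplied by $b$, is $O_P(b^{-1/2})$. Since $z_b\to z$ uniformly on $\Delta_\delta$, we obtain $\hat z_t=z(\alpha_t)+o_P(1)$.

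Put $d_t=S_t-S_{t-1}$. The choice of $\gamma_t$ gives $\langle(S_{t-1})_+,d_t\rangle=0$, so
$$\|(S_t)_+\|^2\le\|(S_{t-1})_++d_t\|^2=\|(S_{t-1})_+\|^2+\|d_t\|^2.$$
Thus $S_{T,i}\le(\sum_t\|d_t\|^2)^{1/2}$. Using both bounds in (7), for every $i$,
$$\frac1T\sum_tz_i(\alpha_t)\le2\delta M+\frac{2Mm}{\delta\sqrt T}+o_P(1)\le\varepsilon M+o_P(1).$$
The left side is bounded, so its expectation is at most $\varepsilon M+o(1)$.

The final training set has $n-o(n)$ samples and is independent of the weights. Uniform convergence on $\Delta_\delta$ and (10) give
$$n\big(\mathbb EL_\beta(\tilde\omega_n)-L^\circ_\beta\big)=\mathbb E\,\frac1T\sum_t\langle\beta,R(\alpha_t)\rangle+o(1)\le V(\beta)+\varepsilon M+o(1).$$
Finally, $n(\langle\beta,\varphi_n(\beta)\rangle-L_\beta^\circ)\to V(\beta)$. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 3

The hypothesis gives $\mathbb Ef_i\ge0$, so $L(\omega^\circ)=L^\circ$. We first show that
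$$\langle\alpha,z_n(\alpha)\rangle\to0\quad\text{uniformly on each }\Delta_\delta.\tag{11}$$
If every $\mathbb Ef_i$ vanishes identically, then so does $f$ on $\mathcal Z\times\Omega$, and $z_n=0$. Otherwise apply Lemma 2 with $\psi=f$ and $K_i=\mathbb Ef_i$. Put $t=\sqrt n\,r(u)$, $q=\langle\alpha,(q_i)_i\rangle\ge\delta/m$, and $G(u)=-\sqrt n(\hat{\mathbb E}-\mathbb E)\langle\alpha,a(u)\rangle$. Then, exactly,
$$n\big(\hat L_\alpha(\omega^\circ)-\hat L_\alpha(\omega(u))\big)=tG(u)-t^2q(u),\qquad n\big(L_\alpha(\omega(u))-L_\alpha^\circ\big)=t^2q(u).$$

Let $(\hat u,\hat t)$ represent the LL solution, and put $t_*=G(\hat u)_+/(2q(\hat u))$. If $G(\hat u)\le0$, then $\hat t=t_*=0$. In all cases $\hat t$ and $t_*$ are at most $(m/\delta)\sup|G|$, whose moments are bounded by (F2).

By (S), with probability tending to one there is $u'$ with $\sqrt n\,r(u')=t_*$ and $|u'-\hat u|=o_P(1)$. Optimality of $\hat u$ and asymptotic equicontinuity give
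$$q(\hat u)\big(t_*^2-(\hat t-t_*)^2\big)\ge t_*G(u')-t_*^2q(u')=q(\hat u)t_*^2+o_P(1).$$
Hence $\hat t-t_*=o_P(1)$, uniformly over $\alpha\in\Delta_\delta$. Since
$$\langle\alpha,z_n(\alpha)\rangle=2\,\mathbb E\big[q(\hat u)\,\hat t\,(\hat t-t_*)\big],$$
uniform integrability proves (11).

Applying this argument to the tasks in the support of $\beta$ gives $\langle\beta,z_n(\beta)\rangle\to0$ for every $\beta\in\Delta$. Applying its moment bound to single tasks shows that
$$M'=\sup_{n,i}\,n\big(L_i^\circ-\tau_{n,i}(e_i)\big)<\infty.$$
Since $\varphi_n\ge L^\circ$ and $\tau_{n,i}(\alpha)\ge\tau_{n,i}(e_i)$, we have $z_n\ge-M'\mathbf 1$. The calculation leading to (7) now gives
$$\langle\gamma,z_n(\gamma^\delta)\rangle\le2\delta M'+o(1)\quad\text{uniformly in }\gamma\in\Delta.$$

By the minimax theorem, the closed convex hull of the bounded set $z_n(\Delta_\delta)$ contains a vector with all entries at most $2\delta M'+o(1)$. By Carathéodory's theorem, this vector is within $1/n$ of a convex combination of $m+1$ values of $z_n$. Use that combination as the law of $\alpha_n$. Let $\delta$ tend to zero slowly, as in the proof of Theorem 1(b), and average (2). ∎

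### C.2 Proof of Theorem 4

Let $\mathcal U=\{(X_i\omega)_i:\omega\in\mathbb R^p\}$. Restrict to the tasks with $\beta_i>0$, and let $P_\beta$ be the orthogonal projection onto $\mathcal U$ for the norm $\|u\|_\beta^2=\sum_i\beta_i\|u_i\|^2$. The fitted values of these tasks are $P_\beta\theta+P_\beta\xi$. Since $\mathbb E\xi=0$,
$$\langle\beta,\varphi(\beta)\rangle=\min_\omega L_\beta(\omega)+V(\beta),\tag{12}$$
where now
$$V(\beta)=\mathbb E\|P_\beta\xi\|_\beta^2=\mathbb E\max_{u\in\mathcal U}\sum_i\beta_i\big(2\langle\xi_i,u_i\rangle-\|u_i\|^2\big).$$

For $\alpha\in\Delta^\circ$, put $u=P_\alpha\xi$ and $g_i(\alpha)=\mathbb E[2\langle\xi_i,u_i\rangle-\|u_i\|^2]$. Then $\langle\beta,g(\alpha)\rangle\le V(\beta)$ for all $\beta\in\Delta$, with equality at $\beta=\alpha$. Define
$$z(\alpha)=\varphi(\alpha)-L(\omega^\circ)-g(\alpha).$$
This map is continuous on $\Delta^\circ$, and $z_i\ge-L_i(\omega^\circ)-V(e_i)$. By (12),
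$$\langle\alpha,z(\alpha)\rangle=\min_\omega L_\alpha(\omega)-L_\alpha(\omega^\circ)\le0.$$

Lemma 1 with small $\delta$ gives $\alpha$ with $z(\alpha)\le\varepsilon\mathbf 1$. For every $\beta$, therefore,
$$\langle\beta,\varphi(\alpha)\rangle\le L_\beta(\omega^\circ)+V(\beta)+\varepsilon.$$
Subtracting (12) proves (5). If all designs have full column rank, $\varphi$ is continuous on all of $\Delta$. Any limit point of these weights as $\varepsilon\to0$ then satisfies (5) with $\varepsilon=0$. ∎

### C.3 Proof of Theorem 5

**Membership.** Use the map $z$ of Section C.2 with $\theta=0$ and $\omega^\circ=0$. The inequality $z(\alpha)\le\varepsilon\mathbf 1$ implies (5), which implies (6). Condition (6) can be checked by rational linear algebra.

Here $z_i(\alpha)=2\mathbb E\langle u_i,u_i-\xi_i\rangle$ with $u=P_\alpha\xi$, so $z\ge-M\mathbf 1$ for $M=1+\mathbb E\|\xi\|^2$. Set $\delta=\min\{1/2,\varepsilon/(4M)\}$, and let $D_\alpha$ be block diagonal with blocks $\alpha_iI$. On $\Delta_\delta$ we have $\|P_\alpha\|\le\sqrt{m/\delta}$, and differentiating the normal equations gives
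$$\dot P_\alpha=P_\alpha D_\alpha^{-1}D_{\dot\alpha}(I-P_\alpha).$$
So $z$ is computable in polynomial time, and its norm and Lipschitz constant have bounds of polynomial bit size.

Apply (F4) to the map $H$ from Lemma 1. If $\|H(\gamma)-\gamma\|\le\zeta$, the projection inequality and (7) give
$$z_i(\gamma^\delta)\le2\delta M+\zeta\big(\|z(\gamma^\delta)\|+\sqrt2\big).$$
This is at most $\varepsilon$ for some $\zeta$ of polynomial bit size. Both problems therefore reduce to a problem in PPAD.

**Hardness.** It suffices to treat (6). Take $A$ from (F5) and a rational $\eta\in[m^{-c}/12,\,m^{-c}/6]$. Change each entry of $A$ by at most $\eta$ so that it is the square of a rational number and remains in $[1,2]$. This changes the quantity in (F5) by at most $2\eta$.

Let $p=m$, let $\sigma$ be a uniform random sign, and set
$$X_i=\mathrm{diag}\big(\sqrt{A_{i1}},\dots,\sqrt{A_{im}}\big),\qquad \xi_i=\sigma X_i\Big(\mathbf 1+\frac{\eta}{A_{ii}}e_i\Big),\qquad\varepsilon=\eta^2.$$
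The LL subproblem separates over coordinates, and its solution is
$$\hat\omega_k(\alpha)=\sigma(1+\eta w_k),\qquad w_k=\frac{\alpha_k}{(A^\top\alpha)_k}\in[\alpha_k/2,\,\alpha_k].$$
Consequently,
$$\varphi_i(\alpha)-\varphi_i(e_i)=2\eta\big((Aw)_i-1\big)+\eta^2\Big(\sum_kA_{ik}w_k^2-\frac1{A_{ii}}\Big)\ge2\eta\big((Aw)_i-1\big)-\eta^2.$$

If $\alpha$ satisfies (6), then $d=(1+\eta)\mathbf 1-Aw\ge0$. Moreover $\alpha^\top Aw=\sum_k\alpha_k=1$, so $\langle w,d\rangle\le\langle\alpha,d\rangle=\eta$. Put $x=w/\|w\|_1$. Since $\|w\|_1\ge1/2$,
$$\max_i(Ax)_i-x^\top Ax\le\frac{\langle w,d\rangle}{\|w\|_1^2}\le4\eta.$$
For the original matrix this quantity is at most $6\eta\le m^{-c}$. Thus $x$ solves the problem in (F5). ∎
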